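# The Cost of Independent Choices in Wiretapped Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that Alice reaches Bob and an eavesdropper Eve through independent binary erasure channels with erasure probabilities $\epsilon_1$ and $\epsilon_2$. For honest-but-curious users, either of whom may collude with Eve, the string oblivious transfer (OT) capacity is known to be $\epsilon_2\min\{\epsilon_1,1-\epsilon_1\}$. We prove that this rate cannot be reached when each transferred bit has its own choice bit. For all $0<\epsilon_1,\epsilon_2<1$, the capacity is then smaller by at least a factor that depends only on $\epsilon_1$. There is no loss at $\epsilon_2=1$, so the capacity is discontinuous there. We next consider oblivious linear evaluation (OLE) over $\mathbb F_q$, on a channel that gives Bob a random point of a line sent by Alice. Here the capacity is $1$ without Eve, and tends to $\epsilon_2/2$ as $q\to\infty$ for every $0<\epsilon_2<1$. The same converses apply to information-theoretic combiners for honest-but-curious users. Over sufficiently large fields and with small error, $n$ OLE instances, of which $t_A$ may leak to Alice or $t_B\ge1$ to Bob, yield exactly $\lfloor(n-t_A-t_B+1)/2\rfloor$ secure instances. For bit OT with vanishing error, tolerating a single leaked instance limits the rate to $0.862$.

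## I. Introduction

Oblivious transfer is complete for secure two-party computation [2], and noisy channels can supply it with information-theoretic security. Nascimento and Winter [3] introduced the OT capacity of a channel. Ahlswede and Csiszár [4] showed that for honest-but-curious users it equals $\min\{\epsilon_1,1-\epsilon_1\}$ on a binary erasure channel BEC($\epsilon_1$). Mishra, Dey, Prabhakaran and Diggavi [1] added an eavesdropper who listens through an independent BEC($\epsilon_2$). Under *2-privacy*, which allows Eve to collude with either user, they found the capacity
$$C_{2P}=\epsilon_2\min\{\epsilon_1,1-\epsilon_1\}.$$
Thus the users do as well as if they knew which transmissions Eve had missed. Later work treats correlated erasures without collusion [5], broadcast channels with two receivers [6], and $K$-out-of-$N$ transfer [7].

These results concern long strings and a single choice by each receiver. Secure evaluation of a circuit instead consumes many bit OTs with independent choices. Without Eve, both tasks can be done at rate $\min\{\epsilon_1,1-\epsilon_1\}$. With Eve, the protocol of [1] hashes a long block of transmissions into one key, and this works because the whole block serves the same choice. It is natural to ask whether a better protocol reaches $C_{2P}$ with independent choices.

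The same difficulty arises for *combiners* [8] and *correlation extractors* [11], which make secure OTs out of partly leaked ones. Constant rates are achievable [10], [11]. Over large fields, the polynomial combiners of [9], [10] turn $n$ instances into about $(n-t_A-t_B)/2$, where $t_A,t_B$ count the leaks to the two users. On the converse side, [12] limits how many leaks can be tolerated. The monotones of [13], [14] limit the number of outputs, but applied to one leakage pattern at a time they cannot rule out $n-t_A-t_B$ outputs, which is achievable when the pattern is known. For componentwise products of linear codes, a factor $1/2$ appears in Randriambololona's Singleton bound [15]. We know of no earlier converse showing that arbitrary protocols must pay a constant factor for not knowing where the leaks are.

In this paper we prove such converses. They allow unlimited interaction and adaptive channel inputs. The users are honest-but-curious throughout.

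### A. Contributions and organization of the paper

- On the channel of [1], with $0<\epsilon_1,\epsilon_2<1$, independent choices strictly reduce the 2-private capacity, and the relative loss does not vanish as Eve becomes weak (Theorem 1). At $\epsilon_1=1/2$, any eavesdropper lowers the capacity from $0.5$ to at most $0.48$.
- For a $q$-ary channel we determine the loss in the limit of large $q$. It is a factor of two (Theorem 2).
- The polynomial combiner is exactly optimal among all protocols, for sufficiently large fields and small error. Over $\mathbb F_2$, tolerating one leaked instance already costs a constant fraction of all instances (Theorem 3).

The new results are the converses. The matching scheme is known, and we include it for completeness.

Section II gives the models and results. Section III collects the lemmas shared by the converses. Sections IV and V prove the theorems. Sections VI and VII contain a summary and open problems. The Appendices state the cited facts and prove the lemmas of Section III.

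## II. Problem Statement and Results

### A. Notation

Logarithms are to base $2$, and $L=\log q$. We write $h$ for binary entropy, $\|\cdot\|$ for total variation distance and $d_H$ for Hamming distance. For a set $T$ of indices, $X_T=(X_i)_{i\in T}$. Vectors are multiplied componentwise. Protocols use discrete random variables.

### B. Independent Bit Transfers over a Wiretapped Erasure Channel

Alice holds $K=(\alpha,\beta)$ and Bob holds $U$, where $\alpha,\beta,U$ are independent and uniform on $\mathbb F_q^m$. Bob must learn
$$K_U=\alpha U+\beta.$$
We view $K_j=(\alpha_j,\beta_j)$ as a line, to be evaluated at $U_j$. This task is $m$ independent instances of OLE. For $q=2$ it is $m$ bit OTs: Alice's $j$th pair is $(\beta_j,\alpha_j+\beta_j)$, and the unchosen bits are $K_U+\alpha$.

**Definition 1.** In an *$(m,n)$-protocol*, Alice sends $X=(X_1,\dots,X_n)$ through a memoryless channel $p(y|x)$, and Bob receives $Y$. Before, between and after these transmissions, the users exchange finitely many public messages, with transcript $\Lambda$. Each transmission is a function of what its sender knows at the time, including private randomness. Eve receives $\Lambda$ and a copy $Z$ of $X$ in which each symbol is erased with probability $\epsilon_2$, independently of everything else.

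Let $A$ consist of $K$, $X$ and Alice's private randomness. Let $B$ consist of $U$, $Y$ and Bob's private randomness. The views are
$$V_A=(A,\Lambda),\qquad V_B=(B,\Lambda),\qquad V_E=(Z,\Lambda).$$
Bob's estimate $\hat K_U$ is a function of $V_B$.

**Definition 2.** A rate $R$ is *achievable with independent choices and 2-privacy* if some sequence of $(m,n)$-protocols has $n\to\infty$, $m/n\to R$ and
$$P[\hat K_U\ne K_U]\to0,\tag{1}$$
$$I(\alpha;V_B,V_E)\to0,\tag{2}$$
$$I(U;V_A,V_E)\to0,\tag{3}$$
$$I(K,U;V_E)\to0.\tag{4}$$
The supremum of these rates is $C^{\rm ind}_{2P}$.

Our converses do not use (4), and they need the quantities in (2) and (3) only to be $o(n)$. In this weak form, and given (1), it does not matter whether (2) is stated for $\alpha$ or for the unchosen bits as in [1].

**Theorem 1 (Erasure channel).** Let $q=2$, and let Bob's channel be a BEC($\epsilon_1$) with $0<\epsilon_1<1$. There is a constant $\rho(\epsilon_1)<1$ such that, for every $0<\epsilon_2<1$,
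$$C^{\rm ind}_{2P}\le\rho(\epsilon_1)\,C_{2P}\qquad\text{and}\qquad C^{\rm ind}_{2P}\le0.48\,\epsilon_2.$$
For $\epsilon_2=1$, we have $C^{\rm ind}_{2P}\ge C_{2P}$.

This result is proved in Section IV.

### C. Linear Evaluation over a Wiretapped Line–Point Channel

The *line–point channel* takes a line $X_i=(X_{i1},X_{i0})\in\mathbb F_q^2$ and outputs the point
$$Y_i=(c_i,\;X_{i1}c_i+X_{i0}),$$
where $c_i$ is uniform on $\mathbb F_q$. Its Shannon capacity is $L$. For $q=2$, it delivers one of two bits at random and erases the other. One use gives one OLE instance (Section V-A), so rate $1$ is achievable when $\epsilon_2=1$.

**Theorem 2 (Line–point channel).** There is an absolute constant $c$ such that, for $q\ge3$ and $0<\epsilon_2<1$,
$$\frac{\epsilon_2}{2}-\frac cL\;\le\;C^{\rm ind}_{2P}\;\le\;\frac{\epsilon_2}{2}\cdot\frac{L+3+\log(L+1)}{L-1}.$$
In particular, $C^{\rm ind}_{2P}\to\epsilon_2/2$ as $q\to\infty$.

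This result is proved in Section V.

### D. Worst-Case Leakage and Combiners

We keep the line–point channel and replace Eve by leaks at unknown positions. Say that a vector is *$\delta$-hidden from $V$* if its joint law with $V$ is within total variation distance $\delta$ of the law in which it is uniform and independent of $V$.

**Definition 3.** A protocol is *$(t_A,t_B)$-robust with error $\delta$* if:

- $P[\hat K_U\ne K_U]\le\delta$;
- $U$ is $\delta$-hidden from $(V_A,Y_T)$ for every fixed $T$ with $|T|\le t_A$;
- $\alpha$ is $\delta$-hidden from $(V_B,X_T)$ for every fixed $T$ with $|T|\le t_B$.

This covers every information-theoretic combiner that makes $n$ calls to ideal OLE, where a leaked call reveals its inputs. The reduction is in Section V-A.

**Theorem 3 (Combiners).** Let $t_A\ge0$, $t_B\ge1$ and $t_A+t_B\le n$.

(a) Suppose that $\delta\le1/(24n)$ and $L>2n(13+\log(L+1))$. A $(t_A,t_B)$-robust $(m,n)$-protocol with error $\delta$ exists if and only if
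$$2m\le n-t_A-t_B+1.$$

(b) For $q=2$, every sequence of $(0,1)$-robust protocols with $n\to\infty$ and $\delta\to0$ satisfies
$$\limsup\frac mn\le\frac{\log6}{3}<0.862.$$

This result is proved in Section V.

## III. Lemmas Common to the Converses

Each converse makes most of the leakage public and keeps a little in reserve. We write $\Gamma$ for the public information and $\mathcal I$ for the positions that it leaves untouched. There are two cases.

- **Case W (wiretap).** We have a sequence of protocols of finite rate satisfying (1) and the weak forms of (2) and (3), with $0<\epsilon_2<1$. For $s\in[\epsilon_2,1]$, obtain $Z^s$ from $Z$ by further independent erasures, so that the total erasure probability is $s$. Put $\Gamma=(\Lambda,Z^s)$, and let $\mathcal I$ be the set of positions erased in $Z^s$. Let $\delta$ be the probability in (1).
- **Case R (robust).** We have a $(t_A,t_B)$-robust protocol with error $\delta$. Fix disjoint sets with $|T_A|=t_A$ and $|T_B|=t_B-1$. Put $\Gamma=(\Lambda,Y_{T_A},X_{T_B})$, and let $\mathcal I$ be the complement of $T_A\cup T_B$.

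In both cases, let $C$ be the Shannon capacity of Bob's channel, and define
$$\bar n=\mathbb E|\mathcal I|,\qquad\Omega=(B,\Gamma),\qquad J=I(X;B\mid K,\Gamma).$$
The quantity $J$ measures what Bob learns about $X$ beyond what he learns about $K$.

Let $\mu_i$ be the conditional law of $X_i$ given $\Omega$, and $\nu_i$ its conditional law given $(K,\Omega)$. Put
$$\zeta=\mathbb E\sum_{i\in\mathcal I}\|\nu_i-\mu_i\|.$$

**Lemma 1.** In both cases the following hold.

(a) Given $\Gamma$, the law of $(A,B)$ has the form $\phi(a)\chi(b)\prod_{i\in\mathcal I}p(y_i|x_i)$. Hence $A$ and $B$ are independent given $(\Gamma,X_T,Y_{\mathcal I\setminus T})$, for any $T\subseteq\mathcal I$ determined by $\Gamma$.

(b) With $\xi=o(n)$ in Case W and $\xi=\delta mL+1$ in Case R,
$$H(K_U|\Omega)\le\xi,\qquad H(\alpha|\Omega)\ge mL-\xi,\qquad H(U|A,\Gamma)\ge mL-\xi.$$

(c) $I(K;B|\Gamma)+J\le\bar nC$.

(d) In Case R, $\zeta\le4\delta\bar n$. In Case W, there is a choice $s=s_n\to\epsilon_2$ for which $\zeta=o(n)$.

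This lemma is proved in Appendix B. Part (d) is where the reserve is used: one more leaked symbol must say almost nothing about $K$.

A *copy* of $X$ is a fresh sample from the conditional law of $X$ given $(K,\Omega)$. For $k$ conditionally independent copies,
$$I(B;X^{(1)},\dots,X^{(k)}\mid A,\Gamma)\le kH(X|K,\Gamma)-kH(X|K,\Omega)=kJ.\tag{5}$$

The tension behind our converses is as follows. By (c), a high rate forces $J$ to be small, so by (5) the copies tell Alice little about Bob. By (d), however, each coordinate of a copy is as random as it would be if $K$ were unknown.

**Lemma 2.** Let $K$ be any random $m$-tuple of lines and $Q$ any random $m$-tuple of points, with $Q_j$ on $K_j$ for each $j$. Then
$$H(K|Q)+H(Q|K)\le m\log(2q-1)+I(K;Q).\tag{6}$$
Consequently, for every random variable $W$ that includes $\Gamma$,
$$H(\alpha|B,W)+H(U|A,W)\le m\log(2q-1)+I(K;B|W)+2\xi.\tag{7}$$

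Inequality (6) is an entropic form of the fact that two lines share at most one point. Arguments of this kind appear in [16].

The next two lemmas concern $q=2$, with $n\to\infty$, $\delta\to0$ and $m=O(n)$.

**Lemma 3.**

(a) If $W$ includes $\Gamma$, and $A,B$ are independent given $W$, then
$$H(\alpha|W)+H(U|W)\le m+o(n).$$

(b) Both $H(X_{\mathcal I}|\Omega)$ and $H(Y_{\mathcal I}|A,\Gamma)$ are at least $m-o(n)$.

(c) $J\le\bar nC-m+o(n)$.

**Lemma 4.** Suppose also that $\bar n=\Theta(n)$, $\zeta=o(n)$ and $m/\bar n\to r$. For each $n$ there are random variables $X^*,Y^*,V$, with $p(Y^*|X^*)>0$ almost surely, such that
$$I(X^*;Y^*|V)\le C-r+o(1),$$
$$H(X^*|Y^*,V)\ge r-o(1),\qquad H(Y^*|X^*,V)\ge r-o(1).$$
If Bob's channel is a BEC($\epsilon_1$), then $Y^*$ is an erasure with probability $\epsilon_1$.

Lemmas 2–4 are proved in Appendix C.

## IV. Independent Bit Transfers over the Erasure Channel: Proof of Theorem 1

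For $\epsilon_2=1$, Bob pairs unerased positions with erased ones, and orders the $j$th pair according to $U_j$. Alice masks her two bits with the two transmitted bits. This is the protocol of [4] applied to each pair, and it achieves $\min\{\epsilon_1,1-\epsilon_1\}$.

From now on $0<\epsilon_2<1$, and $R>0$ is an achievable rate.

### A. Converse when $\epsilon_1\le1/2$

If $R$ is close to $\epsilon_1\epsilon_2$, Bob's erased bits look almost uniform to him. We show that resampling a few of them changes only a few of the bits $\alpha_j$. Bourgain's theorem then implies that many $\alpha_j$ can be predicted from a bounded number of erased bits, which Eve sees with constant probability.

Let $\tau_0$ and $t(\cdot)$ be as in Fact 2 of Appendix A. Since $h(2\tau)=o(\tau^{3/4})$ as $\tau\to0$, we can fix $\tau<\min\{\tau_0,1/10\}$ such that
$$\sigma:=2h(2\tau)/\epsilon_1\le\tau^{3/4}/6.$$
In particular $2\sigma<1/10$. Put $t=t(\tau)$ and $\kappa=\min\{\tau/3,\,1/(10t)\}$. These constants depend only on $\epsilon_1$. We claim that
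$$R\le(1-\kappa^4)\,\epsilon_1\epsilon_2.\tag{8}$$

Suppose not. Fix $s\in(\epsilon_2,1)$ with $R>(1-\kappa^4)\epsilon_1s$, and use Case W with this $s$. Let $\mathcal E$ be the set of positions in $\mathcal I$ erased for Bob, and put $N=\mathbb E|\mathcal E|=\epsilon_1\bar n$. Outside $\mathcal E$, the vector $X$ is determined by $\Omega$.

*Step 1: coupling with uniform bits.* By Lemma 3(b), $H(X_{\mathcal E}|\Omega)\ge(1-\kappa^4)N$ for large $n$. Apply Fact 1 for each value of $\Omega$, and then the Cauchy–Schwarz inequality. We obtain a vector $G$, uniform on $\{0,1\}^{\mathcal E}$ given $\Omega$, with
$$\mathbb E\,d_H(X_{\mathcal E},G)\le\kappa^2N.$$
We generate $G$ from $(\Omega,X)$ with fresh randomness. Define
$$F=\{i\in\mathcal E:\;P[X_i\ne G_i\mid\Omega]\le\kappa\}.$$
Markov's inequality gives $\mathbb E|\mathcal E\setminus F|\le\kappa N$.

*Step 2: resampling.* Flip each bit of $G_F$ independently with probability $\tau$, to get $G'$. Draw $X'$ from the conditional law of $X$ given $\Omega$ and $G_F=G'$. Then draw $K'=(\alpha',\beta')$ from the conditional law of $K$ given $\Gamma$ and $X=X'$.

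By Lemma 1(a), $K$ is independent of $(\Omega,G)$ given $(\Gamma,X)$. Therefore $(\Omega,G',X',K')$ has the same law as $(\Omega,G_F,X,K)$. The triangle inequality gives
$$\mathbb E\,d_H(X,X')\le(\kappa+2\kappa^2+\tau)N\le2\tau\bar n.$$
The vectors $X$ and $X'$ agree outside $\mathcal I$. By concavity of $h$, it follows that $H(X'|X,\Gamma)\le\bar n\,h(2\tau)$.

*Step 3: few of the $\alpha_j$ change.* With probability at least $1-2\delta$, Bob's estimate equals both $\alpha U+\beta$ and $\alpha'U+\beta'$. On this event, $U_j=\beta_j+\beta'_j$ whenever $\alpha_j\ne\alpha'_j$. Hence
$$H(U|K,K')\le m-\mathbb E\,d_H(\alpha,\alpha')+o(n).$$
On the other hand, $K'$ was generated from $(X',\Gamma)$ alone. So Lemma 1(b) gives
$$H(U|K,K')\ge H(U|K,X,X',\Gamma)\ge m-\xi-\bar n\,h(2\tau).$$
Since $m\ge(1-\kappa^4)\epsilon_1\bar n$, we conclude that $\mathbb E\,d_H(\alpha,\alpha')\le\sigma m$ for large $n$.

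*Step 4: prediction from few bits.* Given $\Omega$, let $\sigma_j=P[\alpha_j\ne\alpha'_j\mid\Omega]$, and call $j$ *good* if $\sigma_j\le2\sigma$. The expected number of good indices is at least $m/2$.

Fix a value of $\Omega$ and a good $j$. All probabilities in the rest of this step are conditioned on that value. Put $\varphi(z)=\mathbb E[(-1)^{\alpha_j}\mid G_F=z]$. The bits $\alpha_j,\alpha'_j$ are independent given $(G_F,G')$, so
$$1-2\sigma_j=\mathbb E[\varphi(G_F)\varphi(G')]\le\mathbb E[\varphi(G_F)^2]\le\mathbb E|\varphi(G_F)|.$$
Thus $f=\operatorname{sign}\varphi$ predicts $(-1)^{\alpha_j}$ from $G_F$ with error probability at most $\sigma_j$. The same holds for $\alpha'_j$ and $G'$. Therefore
$$P[f(G_F)\ne f(G')]\le3\sigma_j\le\tau^{3/4}.$$

By Fact 2, $f$ is within $1/10$ of a function of a set $T_j\subseteq F$ of at most $t$ coordinates. Evaluating that function on $X_{T_j}$ in place of $G_{T_j}$ predicts $\alpha_j$ with error probability at most
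$$2\sigma+1/10+t\kappa\le0.3.$$
So the entropy of $\alpha_j$ given $X_{T_j}$ is at most $h(0.3)<0.9$.

*Step 5: Eve sees those bits.* Given $(A,\Omega)$, each position of $\mathcal I$ is unerased in the true output $Z$ independently with probability $1-\epsilon_2/s>0$. Therefore
$$H(\alpha|V_B,V_E)=H(\alpha|\Omega,Z)\le\sum_jH(\alpha_j|\Omega,Z)\le m-\frac m{20}\Bigl(1-\frac{\epsilon_2}s\Bigr)^t.$$
This contradicts the weak form of (2), and proves (8).

### B. Converse when $\epsilon_1>1/2$

Now the relevant limit is Bob's Shannon capacity $C=1-\epsilon_1$. We show that a bounded number of copies of $X$ reveals which bits Bob is unsure of, and that this set carries substantial information. By (5), $J$ must then be large.

Use Case W with $s=s_n$ from Lemma 1(d). Choose $\theta_0\in(0,1/2)$ with $h(\theta_0)=C/4$, and put $k=\lceil\theta_0^{-4}\rceil$. Let $\pi_i=\min\{\mu_i(0),\mu_i(1)\}$. For $\theta\in[0,\theta_0]$, define
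$$S=\{i\in\mathcal I:\pi_i\le\theta\},\qquad W=(\Gamma,S,X_S).$$

*The set $S$ carries much information.* The set $S$ is a function of $\Omega$. For $i\in S$, the variable $W$ fixes $X_i$. For $i\in\mathcal I\setminus S$, Bob has an erasure, so the factor $p(y_i|x_i)$ equals the constant $\epsilon_1$. By Lemma 1(a), $A$ and $B$ are therefore independent given $W$. Moreover,
$$H(\alpha|W)\ge H(\alpha|\Omega)-H(X_S|\Omega)\ge m-\xi-\bar n\,h(\theta_0),$$
$$H(U|W)\ge H(U|A,W)\ge m-\xi-H(S|A,\Gamma).$$
Lemma 3(a) now gives
$$m\le H(S|A,\Gamma)+\bar n\,h(\theta_0)+o(n).\tag{9}$$

*The copies nearly determine $S$.* Take $k$ copies of $X$. Let $\hat\pi_i$ be the frequency of the less frequent value among their $i$th coordinates, and let $\hat S=\{i\in\mathcal I:\hat\pi_i\le\theta\}$. Given $(K,\Omega)$, these coordinates are independent samples from $\nu_i$. Hence
$$\int_0^{\theta_0}\mathbb E|S\,\triangle\,\hat S|\,d\theta\le\mathbb E\sum_{i\in\mathcal I}|\hat\pi_i-\pi_i|\le\frac{\bar n}{2\sqrt k}+\zeta.$$
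For large $n$, some $\theta$ therefore has $\mathbb E|S\,\triangle\,\hat S|\le\theta_0\bar n$. For this $\theta$ we have $H(S|\hat S,\Gamma)\le\bar n\,h(\theta_0)$, and (5) gives
$$H(S|A,\Gamma)\le kJ+\bar n\,h(\theta_0).$$

Combining this with (9) and Lemma 3(c), we get
$$m\le k(\bar nC-m)+\bar nC/2+o(n).$$
Since $\bar n/n\to\epsilon_2$,
$$R\le\frac{k+1/2}{k+1}\,\epsilon_2(1-\epsilon_1).$$
Together with (8), this proves the first bound of Theorem 1.

### C. The explicit bound

Use Case W with $s=s_n$, and apply Lemma 4 with $r=R/\epsilon_2$. Condition on a value of $V$. Let $\lambda$ be the probability that $Y^*$ is an erasure, and let $\theta\le1/2$ be the probability of the less likely value of $X^*$ given an erasure. Then
$$H(X^*|Y^*)=\lambda h(\theta),\qquad H(X^*)\ge h(\lambda\theta),\qquad H(Y^*|X^*)\le h(\lambda).$$

The function $x\mapsto-(1-x)\log(1-x)$ is concave and vanishes at $0$. It follows that $h(\lambda\theta)\ge\lambda h(\theta)-\lambda\theta\log\lambda$. The log-sum inequality gives $h(\theta)+\theta\log\lambda\le\log(1+\lambda)$. Therefore
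$$
\begin{aligned}
I(X^*;Y^*)+\lambda-H(X^*|Y^*)&\ge\lambda\,[1-h(\theta)-\theta\log\lambda]\\
&\ge\lambda\log\frac2{1+\lambda}\;\ge\;\frac{\lambda(1-\lambda)}{2\ln2}.
\end{aligned}
$$
The standard bound $h(\lambda)^2\le4\lambda(1-\lambda)$ then yields
$$H(Y^*|X^*)^2\le8\ln2\,\bigl[I(X^*;Y^*)+\lambda-H(X^*|Y^*)\bigr].$$

Average over $V$, using Jensen's inequality, $\mathbb E\lambda=\epsilon_1$ and $C=1-\epsilon_1$. In the limit,
$$r^2\le8\ln2\,(1-2r).$$
This fails for $r\ge0.48$, which completes the proof of Theorem 1. ∎

## V. The Line–Point Channel: Proofs of Theorems 2 and 3

### A. Achievability

We first recall how one channel use gives one OLE instance [20]. Let the inputs be $(a_i,b_i)$ and $u_i$. Alice sends a uniform line $X_i$. Bob announces $D_i=u_i-c_i$. Alice announces
$$M_i=a_i-X_{i1},\qquad M'_i=b_i+X_{i1}D_i-X_{i0}.$$
Bob computes
$$M_iu_i+(X_{i1}c_i+X_{i0})+M'_i=a_iu_i+b_i.$$
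The three messages are uniform and independent of the inputs. Given the messages, knowing $X_i$ is equivalent to knowing $(a_i,b_i)$, and knowing $Y_i$ is equivalent to knowing $(u_i,a_iu_i+b_i)$.

Replacing every call of a combiner in this way gives a protocol as in Definition 3, with the same error. Calls in which Bob is the sender are also covered, because a uniform incident line–point pair can be used in either direction [21].

The following is the polynomial combiner [9], [10], with packed secret sharing [22], in its version for algebraic curves [23]. Take a curve over $\mathbb F_q$ of genus $g$, with distinct rational points $P_1,\dots,P_n,P'_1,\dots,P'_m,P_\infty$. Let $\mathcal L(d)$ be the space of functions with no pole except at $P_\infty$, where the pole has order at most $d$. Put
$$d_A=m+t_B+2g-1,\qquad d_B=m+t_A+2g-1.$$

**Protocol 1.**

1. Alice chooses $a\in\mathcal L(d_A)$ and $b\in\mathcal L(d_A+d_B)$ uniformly, subject to $a(P'_j)=\alpha_j$ and $b(P'_j)=\beta_j$ for all $j$.
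2. Bob chooses $u\in\mathcal L(d_B)$ uniformly, subject to $u(P'_j)=U_j$ for all $j$.
3. Using the $i$th channel use as above, Bob learns $(au+b)(P_i)$, for $i=1,\dots,n$.
4. Bob interpolates $au+b$ and evaluates it at $P'_1,\dots,P'_m$.

**Lemma 5.** If $2m\le n-t_A-t_B-4g+1$, then Protocol 1 is $(t_A,t_B)$-robust with zero error. In addition, $(\Lambda,X_T)$ is independent of $(K,U)$ whenever $|T|\le t_B$.

*Proof.* We use Fact 3. The hypothesis says that $n>d_A+d_B$, so Step 4 succeeds. The functions $a,b,u$ are independent and uniform on their spaces, and $\Lambda$ is independent of them.

Given $\Lambda$, the pair $(V_B,X_T)$ is equivalent to $u$, $au+b$ and the values $a(P_i)$ for $i\in T$. The function $au+b$ is independent of $(a,u)$. Any $m+t_B$ of the values of $a$ at our finite points are independent and uniform. Hence $\alpha$ is hidden.

Likewise, $Y_T$ adds to Alice's view only the values $u(P_i)$ for $i\in T$. These are independent of $U$ when $|T|\le t_A$. Finally, $(\Lambda,X_T)$ reveals only $|T|$ values each of $a$ and $b$, which are independent of $(K,U)$ when $|T|\le t_B$. ∎

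The projective line has $g=0$ and $q+1$ rational points. It gives the "if" part of Theorem 3(a), since there $q\ge n+m$.

For Theorem 2, take the curves of Fact 3, with $N_0\to\infty$ rational points. For a small $\kappa>0$, set
$$n=\lfloor2(N_0-1)/3\rfloor,\qquad t_A=0,\qquad t_B=\lceil(1-\epsilon_2+\kappa)n\rceil.$$
Let $m$ be the largest value allowed by Lemma 5. Then $m\le n/2$, so there are enough points.

Eve sees more than $t_B$ symbols with exponentially small probability. This event contributes at most $3mL$ times its probability to each of (2)–(4), so (1)–(4) hold. The rate tends to
$$\frac{\epsilon_2-\kappa}2-\frac3{\mathcal A(q)}.$$
If this is not positive, there is nothing to prove. Since $\mathcal A(q)\ge c_0L$, letting $\kappa\to0$ gives the lower bound of Theorem 2.

### B. Converse for large fields

**Lemma 6.** On the line–point channel, in both Case W and Case R,
$$2m(L-1)\le\bar n\bigl(L+3+\log(L+1)\bigr)+8\xi+L\zeta.\tag{10}$$

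The channel carries at most $\bar nL$ bits. About $mL$ of them are information about $K$, and we show that $J$ accounts for about $mL$ more. The idea is that a single copy of $X$ reveals Bob's point at nearly every position where he cannot guess Alice's line.

*Proof.* Apply (7) with $W=\Gamma$, and use Lemma 1(b) and $\log(2q-1)\le L+1$. This gives $I(K;B|\Gamma)\ge m(L-1)-4\xi$. By Lemma 1(c),
$$J\le\bar nL-m(L-1)+4\xi.\tag{11}$$

For a lower bound on $J$, split the positions according to whether Bob finds the true line likely:
$$S=\{i\in\mathcal I:\mu_i(X_i)\ge1/L\},\qquad S^c=\mathcal I\setminus S.$$
Let $W=(\Gamma,S,X_S,Y_{S^c})$ and $H_0=H(S,Y_{S^c}\mid A,\Gamma)$. We estimate the three terms of (7).

First, each $\mu_i$ gives mass at least $1/L$ to at most $L$ lines. So $H(S,X_S|\Omega)\le\bar n\log(L+1)$, and
$$H(\alpha|B,W)\ge mL-\xi-\bar n\log(L+1).$$

Second, Lemma 1(b) gives
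$$H(U|A,W)\ge mL-\xi-H_0.$$

Third, fix a value of $\Gamma$ and a set $T\subseteq\mathcal I$. By Lemma 1(a), $A$ and $B$ are independent given $(X_T,Y_{\mathcal I\setminus T})$. Conditioning a product law on an event of probability $\pi$ gives a law whose divergence from the original is at most $\log(1/\pi)$. The resulting mutual information is therefore also at most $\log(1/\pi)$. Put $\pi_T=P[S=T\mid\Gamma,X_T,Y_{\mathcal I\setminus T}]$. By concavity of $x\log(1/x)$,
$$I(A;B|W)\le\mathbb E\sum_{T\subseteq\mathcal I}\pi_T\log\frac1{\pi_T}\le H(S|\Gamma)\le\bar n.$$

Substituting these three estimates into (7), we get
$$m(L-1)\le H_0+\bar n\bigl(1+\log(L+1)\bigr)+4\xi.\tag{12}$$

Now let $X'$ be a copy of $X$. The pair $(S,Y_{S^c})$ is a function of $(A,B,\Gamma)$, so (5) gives
$$H_0\le J+H(S,Y_{S^c}\mid A,X',\Gamma).$$
Both lines $X_i$ and $X'_i$ pass through $Y_i$. If they differ, they determine $Y_i$. For $i\in S^c$,
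$$P[X'_i=X_i\mid A,B,\Gamma]=\nu_i(X_i)\le\frac1L+\|\nu_i-\mu_i\|.$$
Thus the expected number of $i\in S^c$ with $X'_i=X_i$ is at most $\bar n/L+\zeta$. Describing $Y_i$ at each such position takes $L$ bits, and describing $S$ takes $\bar n$ bits on average. Hence
$$H_0\le J+2\bar n+L\zeta.\tag{13}$$
Adding (11), (12) and (13) proves (10). ∎

*Upper bound of Theorem 2.* In Case W with $s=s_n$, we have $\bar n/n\to\epsilon_2$ and $\xi,\zeta=o(n)$. Divide (10) by $n$ and take the limit. ∎

*"Only if" part of Theorem 3(a).* In Case R, $\bar n=n-t_A-t_B+1\le n$. Substituting $\xi=\delta mL+1$ and $\zeta\le4\delta\bar n$ into (10) gives
$$2m\Bigl(1-4\delta-\frac1L\Bigr)\le\bar n\Bigl(1+4\delta+\frac{3+\log(L+1)}L\Bigr)+\frac8L.\tag{14}$$
If $2m\ge\bar n+1$, then (14) implies
$$1\le12n\delta+\frac{n(13+\log(L+1))}L.$$
By hypothesis, the right side is less than $1$. So $2m\le\bar n$. ∎

### C. Converse for the binary field

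We prove Theorem 3(b). In Case R with $(t_A,t_B)=(0,1)$, we have $\bar n=n$, $C=1$ and $\zeta=o(n)$. Inequality (7) with $W=\Gamma$, together with Lemma 1, gives $m(2-\log3-4\delta)\le n+4$. So $m=O(n)$.

Pass to a subsequence on which $m/n\to r$, and apply Lemma 4. Given each value of $V$, the pair $(X^*,Y^*)$ is an incident line and point. Inequality (6) for a single pair, averaged over $V$, yields
$$2r\le\log3+(1-r).$$
Hence $r\le(\log6)/3$. ∎

## VI. Summary

We studied 2-private wiretapped OT for honest-but-curious users when the instances have independent choices. On the erasure channel of [1], the string capacity is unattainable for all $0<\epsilon_1,\epsilon_2<1$, and the capacity jumps at $\epsilon_2=1$. On the line–point channel, an arbitrarily weak eavesdropper halves the capacity in the limit of large fields. The same argument shows that the polynomial combiner has the largest possible output, for sufficiently large fields and small error.

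## VII. Discussion and Open Problems

- We have not determined $C^{\rm ind}_{2P}$ for the binary erasure channel. The constant $\rho(\epsilon_1)$ from Sections IV-A and IV-B is very close to $1$. Only the bound of Section IV-C, which applies usefully near $\epsilon_1=1/2$, is numerically significant.
- For $q=2$, rate $1/2$ is $(0,1)$-robust: Alice shares each line additively between two instances, and Bob makes the same choice in both. We do not know whether this is optimal. Theorem 3(b) leaves the interval from $1/2$ to $0.862$.
- Protocol 1 needs only $q\ge n+m$, whereas Theorem 3(a) needs $\log q$ of order $n\log n$. For smaller fields, (14) still holds, but it may not be exact.

## Appendix A. Cited Results

**Fact 1 (Marton [17]).** Every law $P$ on $\{0,1\}^d$ has a coupling with the uniform law in which the expected Hamming distance is at most $\sqrt{d\,(d-H(P))}$.

**Fact 2 (Bourgain [18]).** There is $\tau_0>0$, and for each $\tau\in(0,\tau_0)$ an integer $t(\tau)\ge1$, such that the following holds for every $d$. Let $G$ be uniform on $\{0,1\}^d$, and obtain $G'$ by flipping each bit independently with probability $\tau$. If $f:\{0,1\}^d\to\{\pm1\}$ satisfies
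$$P[f(G)\ne f(G')]\le\tau^{3/4},$$
then $f$ agrees, on at least $9/10$ of the cube, with a function of at most $t(\tau)$ coordinates.

This is [19, Theorem 4.3], with the parameters there set to $\varepsilon=2\tau$, $\delta=2\tau^{3/4}$ and $\beta$ sufficiently small, after taking the sign of the approximating function.

**Fact 3 (see [24]).** On a curve of genus $g$, a nonzero function in $\mathcal L(d)$ has at most $d$ zeros. If $d\ge k+2g-1$, evaluation at any $k$ distinct rational points other than $P_\infty$ maps $\mathcal L(d)$ onto $\mathbb F_q^k$.

For every $q$ there are curves over $\mathbb F_q$ with $N_0\to\infty$ rational points and $N_0/g\to\mathcal A(q)$, Ihara's constant. By a theorem of Serre, $\mathcal A(q)\ge c_0\log q$ for an absolute constant $c_0>0$.

## Appendix B. Proof of Lemma 1

Parts (a) and (c) are standard facts about public discussion; see [4], [25].

**(a)** The joint law of $(A,B,\Gamma)$ is a product of three kinds of factors:

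- the laws of the inputs and private randomness;
- indicators that each transmission follows its sender's rule;
- the transition probabilities of the channels.

Once $\Gamma$ is fixed, every factor other than the $p(y_i|x_i)$ depends on $a$ alone or on $b$ alone. For $i\notin\mathcal I$, the value of $\Gamma$ fixes $x_i$ or $y_i$, so $p(y_i|x_i)$ can be absorbed as well. Fixing $X_T$ and $Y_{\mathcal I\setminus T}$ absorbs the remaining factors.

**(b)** The first inequality is Fano's. In Case W, the other two follow from the weak forms of (2) and (3), because $Z^s$ is a degraded version of $Z$. The resulting $\xi$ does not depend on $s$.

In Case R, $\Omega$ is a function of $(V_B,X_{T_B})$. So there is a uniform $\alpha^*$, independent of $\Omega$, with $P[\alpha\ne\alpha^*]\le\delta$. By Fano's inequality,
$$mL=H(\alpha^*|\Omega)\le H(\alpha|\Omega)+\delta mL+1.$$
The bound for $U$ is proved in the same way.

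**(c)** Let $A',B',\Gamma'$ be the parts of $A,B,\Gamma$ available at a given time, with all private randomness drawn at the start. Initially $I(A';B'|\Gamma')=0$. A public message is a function of one user's view, so it cannot increase this quantity.

At the $i$th channel use, let $\tilde Z_i$ be the symbol added to $\Gamma'$. It is $X_i$, $Y_i$ or an erasure. Since $\tilde Z_i$ is independent of $B'$ given $(A',\Gamma')$,
$$
\begin{aligned}
I(A';B',Y_i|\Gamma',\tilde Z_i)&=I(A';B'|\Gamma',\tilde Z_i)+I(A';Y_i|B',\Gamma',\tilde Z_i)\\
&\le I(A';B'|\Gamma')+I(X_i;Y_i|\tilde Z_i).
\end{aligned}
$$
The last term is at most $P[i\in\mathcal I]\,C$. Thus $I(A;B|\Gamma)\le\bar nC$. Finally,
$$I(K;B|\Gamma)+J=I(K,X;B|\Gamma)\le I(A;B|\Gamma).$$

**(d)** In Case R, fix $i\in\mathcal I$. Since $|T_B\cup\{i\}|=t_B$, there is a uniform $\alpha^*$, independent of $(\Omega,X_i)$, with $P[\alpha\ne\alpha^*]\le\delta$. Put
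$$K^*=(\alpha^*,\hat K_U-\alpha^*U).$$
Then $P[K\ne K^*]\le2\delta$, and $K^*$ is independent of $X_i$ given $\Omega$. Replacing $K$ by $K^*$ in each of the two laws below shows that
$$\mathbb E\|\nu_i-\mu_i\|=\|P_{K\Omega X_i}-P_{K\Omega}P_{X_i|\Omega}\|\le4\delta.$$

In Case W, put $\psi(s)=H(K|B,\Lambda,Z^s)$, which is a polynomial in $s$. Write $Z^s_{-i}$ for $Z^s$ without its $i$th symbol. Differentiating with respect to each erasure probability in turn gives
$$\psi'(s)=\sum_iI(K;X_i|B,\Lambda,Z^s_{-i})\ge\sum_iI(K;X_i|\Omega).$$
The input $K$ is a function of $(\alpha,U,K_U)$. So part (b) gives $\psi(1)\le mL+\xi$ and $\psi(\epsilon_2)\ge mL-\xi$.

We may assume $\xi\ge1$. Since $\psi$ is nondecreasing, the mean value theorem gives, for large $n$, some $s_n\in[\epsilon_2,\epsilon_2+\sqrt{\xi/n}]$ with $\psi'(s_n)\le2\sqrt{\xi n}$. By the inequalities of Pinsker and Cauchy–Schwarz,
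$$\zeta\le\sqrt{n\,\psi'(s_n)}=o(n).\qquad∎$$

## Appendix C. Proofs of Lemmas 2, 3 and 4

### A. Proof of Lemma 2

Let $K'$ be a fresh sample from the law of $K$ given $Q$. Then
$$I(K;Q)=I(K';Q)\ge I(K';Q|K)=H(Q|K)-H(Q|K,K'),$$
and $H(K|Q)=H(K'|Q,K)$. Therefore
$$H(K|Q)+H(Q|K)-I(K;Q)\le\sum_j\bigl[H(K'_j|Q_j,K_j)+H(Q_j|K_j,K'_j)\bigr].$$
Let $x=P[K'_j\ne K_j]$. There are $q-1$ other lines through $Q_j$, and two distinct lines through $Q_j$ determine it. So the $j$th term is at most
$$h(x)+x\log(q-1)+(1-x)\log q\le\log(2q-1).$$
This proves (6).

For (7), apply (6) conditionally on $W$, with $Q=(U,K_U)$. Then use $H(U|A,W)\le H(Q|K,W)$ and the two consequences of $H(K_U|\Omega)\le\xi$:
$$H(\alpha|B,W)\le H(K|Q,W)+\xi,\qquad I(K;Q|W)\le I(K;B|W)+\xi.\qquad∎$$

### B. Proof of Lemma 3

**(a)** This is a robust form of the familiar constraint on common information for OT; compare [14]. Given $W$, draw two independent samples of $A$ and two of $B$. Each of the four pairings, together with $W$, has the law of $(A,B,W)$. So with probability at least $1-4\delta$, Bob's estimate is correct in all four. Subtracting the four equations gives
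$$(\alpha_j-\alpha'_j)(U_j-U'_j)=0\quad\text{for every }j.$$
Let $x_j$ and $y_j$ be the probabilities, given $W$, of the less likely values of $\alpha_j$ and $U_j$. Then $\mathbb E[x_jy_j]\le4\delta$, and hence $\mathbb E\min\{x_j,y_j\}\le2\sqrt\delta$. For small $\delta$ it follows that
$$H(\alpha_j|W)+H(U_j|W)\le1+h(2\sqrt\delta).$$
Summing over $j$ proves (a).

**(b)** Take $W=(\Gamma,X_{\mathcal I})$ in (a). Since $H(U|W)\ge m-\xi$, we get $H(\alpha|W)=o(n)$. Hence
$$H(X_{\mathcal I}|\Omega)\ge H(\alpha|\Omega)-H(\alpha|W)\ge m-o(n).$$
The second bound follows in the same way from $W=(\Gamma,Y_{\mathcal I})$.

**(c)** For a law of a single triple $(\alpha_j,\beta_j,U_j)$ on $\mathbb F_2^3$, consider
$$H(U_j|\alpha_j,\beta_j)+H(\alpha_j|U_j,\alpha_jU_j+\beta_j).\tag{15}$$
This is at most $2$. Equality requires the law to be invariant under the two maps
$$(a,b,u)\mapsto(a,b,u+1),\qquad(a,b,u)\mapsto(a+1,b+u,u).$$
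These maps act transitively, so equality holds only for the uniform law. By compactness, if a family of laws has average value $2-o(1)$ in (15), then its average entropy is $3-o(1)$.

Apply this to the conditional laws given $W_j=(\Gamma,K_{<j},U_{<j})$. The chain rule and Lemma 1(b) give
$$\sum_jH(U_j|K_j,W_j)\ge H(U|K,\Gamma)\ge m-\xi,$$
$$\sum_jH(\alpha_j|U_j,\alpha_jU_j+\beta_j,W_j)\ge H(\alpha|U,K_U,\Gamma)\ge m-2\xi.$$
Therefore $H(K,U|\Gamma)\ge3m-o(n)$, and so $H(K|\Gamma)\ge2m-o(n)$. Since $H(K|\Omega)\le m+\xi$, we obtain $I(K;B|\Gamma)\ge m-o(n)$. Lemma 1(c) completes the proof. ∎

### C. Proof of Lemma 4

Choose $i$ uniformly from $\{1,\dots,n\}$, independently of the protocol, and condition on the event $i\in\mathcal I$. Put
$$X^*=X_i,\qquad Y^*=Y_i,\qquad V=\bigl(i,K,\Gamma,Y_{\mathcal I\cap\{1,\dots,i-1\}}\bigr).$$
Since $\mathcal I$ is a function of $\Gamma$, the chain rule gives
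$$\bar n\,I(X^*;Y^*|V)\le I(X;Y_{\mathcal I}|K,\Gamma)\le J,$$
$$\bar n\,H(Y^*|X^*,V)\ge H(Y_{\mathcal I}|A,\Gamma).$$
Entropy on a fixed alphabet is uniformly continuous, and $\zeta=o(n)$. Hence
$$\bar n\,H(X^*|Y^*,V)\ge\mathbb E\sum_{i\in\mathcal I}H(\nu_i)\ge\mathbb E\sum_{i\in\mathcal I}H(\mu_i)-o(n)\ge H(X_{\mathcal I}|\Omega)-o(n).$$
Parts (b) and (c) of Lemma 3 now give the three inequalities. On the erasure channel, Bob's erasure pattern is independent of $\mathcal I$, which gives the last claim. ∎
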